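# ON THE FAST MONOTONE ENCLOSURE OF ROOTS OF QUADRATIC OPERATORS IN ARBITRARY FINITE-DIMENSIONAL CONES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Potra [14] has examined the iterative procedures

$$Fx_j+\delta F(x_{p_j},x_{q_j})(x_{j+1}-x_j)=0,\qquad q_j\le p_j\le j, \tag{1}$$

where $\delta F$ is a derivative or a divided difference. His semi-local theorem bounds the error in terms of the starting data. His monotone theorem, which continues [12] and [16], holds for general cones but gives no rate. This raises the question whether there is a monotone procedure whose superlinear speed is guaranteed by the starting data alone.

The obstacle is that the root may be singular or nearly singular. Consider the following variant of an example from [3]:

$$\xi_1=\tfrac12+\tfrac12\xi_1^2,\qquad \xi_i=\tfrac14+\tfrac14\xi_{i-1}^2+\tfrac12\xi_i^2,\quad i=2,\dots,n. \tag{2}$$

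Its least root is $(1,\dots,1)$. Start from $0$ and put $u_i=1-\xi_i$. A step of (1) at best halves $u_1$, and the inequality $Fx\ge0$ forces $2u_i\ge(2u_{i-1})^{1/2}$. Every monotone procedure (1) therefore needs at least $2^{n-1}\log_2(1/(2\varepsilon))$ steps to reach the accuracy $\varepsilon$.

Let $F$ be a quadratic operator with isotone derivative on an $n$-dimensional space ordered by an arbitrary closed proper cone. Assume the usual starting conditions, with an upper point $y_0$ satisfying $y_0-x_0\le H(x_1-x_0)$, where $x_1$ is the first Newton iterate. We shall prove that the least root can be enclosed to relative accuracy $\varepsilon$ by

$$\bigl(n+\log H+\log\log(1/\varepsilon)\bigr)^{O(1)}$$

arithmetic operations and tests of the order relation. The bound does not depend on the cone, nothing is assumed about $F'$ at the root, and $y_0$ need not be known. In (2) one has $H=4$. The arithmetic is exact, and we have not tried to make the exponent small.

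The closest earlier results concern the componentwise order. For Newton's method on positive polynomial systems [5], [13], a linear rate was proved in [3], and a bound polynomial in $2^n$, $\log(1/\varepsilon)$ and the input length in [15]. A doubly logarithmic bound was obtained in [4] for probabilistic systems, whose singular coordinates can be removed beforehand. The Perron iteration [11] makes use of a known second root, and the local method of [9] treats corank one. In a general cone, such as that of positive semidefinite matrices, there are no coordinates to separate, and two lower bounds need not have a supremum.

Our long step is a safeguarded form of the classical double Newton step (see [6]). The halving of the error in a weighted norm is taken from [3], and the counting of exceptional scales resembles that in [17]. The main new device is a filter built from an old derivative and the current one. Whenever the long steps are obstructed, the rank of this filter can be lowered.

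Section 3 contains the theorem and its reduction to a nonsingular problem. The procedure is described in Section 4 and analysed in Sections 5 and 6. Section 7 determines the complexity of a class of matrix equations.

## 2. Notation

Let $X$ be a real space of dimension $n$, ordered by a closed convex cone $K$ with $K\cap(-K)=\{0\}$. Order bounded increasing sequences converge. We write $S\ge0$ if $SK\subset K$, and $\rho(S)$ for the spectral radius. Logarithms are binary.

Except in Theorem 3.1, $K$ has interior points. For such a point $u$ put $\|y\|_u=\min\{t:\ \pm y\le tu\}$. If $S\ge0$, then $\|S\|_u=\|Su\|_u$. Hence $0\le S\le S'$ implies $\rho(S)\le\rho(S')$. Moreover $\rho(S)<1$ if $S\ge 0$ and $u-Su$ is interior for some $u\ge0$.

A *system* $(a,B)$ consists of a vector $a\ge0$ and a symmetric bilinear map with $B(K,K)\subset K$, such that

$$Fx=a-x+B(x,x)$$

satisfies $Fy\le0$ for some $y\ge0$. The iterates of $I+F$ increase from $0$ to the *least root* $q$, which lies below every such $y$. If $\pm y\le u$ and $\pm y'\le u'$, then $\pm B(y,y')\le B(u,u')$. Put $J(x)=2B(x,\cdot)$, $M(x)=I-J(x)$ and $G(x)=M(x)^{-1}$, so that

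$$F(x+z)=Fx-M(x)z+B(z,z). \tag{3}$$

A root $y\ge0$ with $\rho(J(y))<1$ equals $q$, because $0\le y-q\le J(y)(y-q)$. We write $q(\mu)$ for the least root of $((1-\mu)a,B)$.

Now let the system be *nonsingular*, that is, $\rho(J(q))<1$. Then $G\ge I$ on $[0,q]$. A *lower point* is an $x\in[0,q]$ with $Fx\ge0$. Its error $e=q-x$ and its Newton correction $d=G(x)Fx$ satisfy

$$e=d+G(x)B(e,e),\qquad F(x+d)=B(d,d). \tag{4}$$

Thus $0\le d\le e$, and $x+d$ is a lower point. Take $v$ such that $M(q)v$ is interior. For $0\le x\le y\le q$ we have $G(x)M(y)v\ge M(q)v$, whence

$$G(x)M(y)=I-G(x)J(y-x),\qquad \|G(x)J(y-x)\|_v<1. \tag{5}$$

By (4) and (5), a Newton step at least halves $\|e\|_v$.

We call $(d,G(x)B)$ the system *normalized at $x$*. Its operator is $z\mapsto G(x)F(x+z)$. It is nonsingular, its least root is $e$, and the same $v$ serves for it. We also note that

$$x\in[0,q],\quad Fx\ge\mu a\quad\Longrightarrow\quad x\le q(\mu). \tag{6}$$

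Indeed, the iterates of $y\mapsto(1-\mu)a+B(y,y)$ increase from $x$ to a fixed point in $[0,q]$, where $\rho(J)<1$.

For an invertible operator $W$, let $\lambda_1\le\dots\le\lambda_n$ be the moduli of its eigenvalues. Given a norm, put

$$\sigma_k(W)=\min_{\dim Y=k}\ \max_{y\in Y,\ \|y\|=1}\|Wy\|,$$

with $\lambda_0=\sigma_0=0$ and $\lambda_{n+1}=\sigma_{n+1}=\infty$. Multiplying $W$ on either side by an invertible $U$ multiplies $\sigma_k$ by at most $\|U\|$.

**2.1. Lemma.** *Let $W$ be invertible, $\|I-W\|\le1$, $\tau>0$ and $R=(I+W/\tau)^{-1}$. Then:*

(i) *$\|R\|\le1$ and $\|W^{-1}\|\le(4/\lambda_1)^n$.*

(ii) *If $0<\theta\le1$ and $\lambda_{k+1}\ge\tau/\theta$, then $\|R^{mn}-E_0\|\le2^n\theta^m$ for an operator $E_0$ of rank at most $k$ which does not depend on the norm.*

(iii) *$\sigma_k\le4^n\lambda_k$ and $\lambda_k\le8^n\sigma_k$.*

*Proof.* (i) We have $R=\tau\sum_{j\ge0}(1+\tau)^{-j-1}(I-W)^j$. The second bound follows by expanding the Cayley–Hamilton identity $\prod(I-W/\xi_i)=0$, where the $\xi_i$ are the eigenvalues of $W$.

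(ii) Since $\operatorname{Re}\xi_i\ge0$, the operator $R$ has $l\ge n-k$ eigenvalues $r_i$ of modulus at most $\theta$. Take $E_0=R^{m(n-l)}\prod(R^m-r_i^m)$.

(iii) Take $\tau=\lambda_k$. On an invariant subspace of dimension at least $k$, the eigenvalues of $R$ have modulus at least $1/2$. There the Cayley–Hamilton identity gives $\|R^{-1}\|\le3^n$, so that $\|W\|\le4^n\tau$.

For the other inequality take $\tau=2n\sigma_k$. We may assume $\lambda_k\ge\tau$. On the subspace defining $\sigma_k$ we have $\|R^ny\|\ge\|y\|/2$, since $I-R=RW/\tau$. By (ii), with $k-1$ in place of $k$, this subspace contains a $y\neq0$ with $\|R^ny\|\le2^n\tau\lambda_k^{-1}\|y\|$. ∎

From now on $\sigma_k$ refers to $\|\cdot\|_v$. We shall also use two classical facts.

- For every norm there is a Euclidean norm with $|y|\le\|y\|\le\sqrt n\,|y|$ (John [8]).
- The eigenvalues of two operators $U,U'$ on a Euclidean space can be matched within $4(\|U\|+\|U'\|)^{1-1/n}\|U-U'\|^{1/n}$ ([2], Section VIII.1).

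## 3. Monotone enclosure

**3.1. Theorem.** *Let $X$ be an $n$-dimensional space ordered by a closed proper cone $K$, and let $F:X\to X$ be a quadratic operator with isotone derivative. Suppose that $Fx_0\ge0$ and that $-F'(x_0)$ has a nonnegative inverse $T_0$. Put $a=T_0Fx_0$, and suppose that for some $H\ge2$ there is a point $y_0$ with*

$$x_0\le y_0\le x_0+Ha,\qquad Fy_0\le0. \tag{7}$$

*Then $F$ has a least root $x^*\ge x_0$. There is a deterministic procedure which, given the coefficients of $F$, the point $x_0$, the number $H$ and $0<\varepsilon\le1/4$, computes a point $x\ge x_0$ with*

$$Fx\ge0,\qquad x\le x^*\le x+\varepsilon a.$$

*It uses $(n+\log H+\log\log(1/\varepsilon))^{O(1)}$ arithmetic operations, comparisons and tests of membership in $K$. The exponent is an absolute constant.*

The theorem will be deduced from the next two statements. The first is proved in Sections 4–6.

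**3.2. Proposition.** *Let $(a,B)$ be a nonsingular system such that $a$ and $B(a,a)$ are interior and $q\le Ha$, $H\ge2$. Put $v=G(q)a$ and let $\Lambda\ge2$ be an integer. Then a lower point $x$ with $q-x\le2^{-\Lambda}Hv$ can be computed at a cost polynomial in*

$$\nu=n+\lceil\log H\rceil+\lceil\log\Lambda\rceil .$$

*The last operation is a Newton step with a nonnegative correction.*

The second says that condition (7) is inherited by the iterates.

**3.3. Lemma.** *In a nonsingular system with $q\le Ha$, $H\ge1$, every lower point $x\ge a/2$ satisfies $e\le(18H)^nd$.*

*Proof.* The point $p=x-e/(2H)$ is nonnegative. Put $U=G(p)J(q-p)$, $r=G(p)Fx$, $\theta=1/(2H+1)$ and $\theta'=(1+\theta)/2\le2/3$. By (3), $Fx=M(x+e/2)e$. Hence

$$e=(I-\theta'U)^{-1}r,\qquad d=(I-\theta U)^{-1}r\ge\theta^n\sum_{j<n}U^jr .$$

As $\rho(U)<1$, the Cayley–Hamilton identity gives $(I-\theta'U)^{-1}=\sum_{j<n}c_jU^j$ with $|c_j|\le2^n/|\det(I-\theta'U)|\le6^n$. Since all $U^jr$ are nonnegative, the result follows. ∎

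*Proof of Theorem 3.1.* We may assume $a\ne0$. The operator $z\mapsto T_0F(x_0+z)$ belongs to a system $(a,B)$ with $q\le Ha$, and $x^*=x_0+q$. We restrict this system to the *subspace generated by $a$*, that is, the smallest subspace containing $a$ and closed under $B$. It is found by linear algebra. In it $a$ is interior, because $B(a,a)\le Ha$.

Let $0<\mu\le1/2$. By (3), $M(q(\mu))(q-q(\mu))\ge\mu a$. So the system $((1-\mu)a,B)$ is nonsingular, and $G(q(\mu))a\le q/\mu$. For $0<\mu'<\mu$ and $H_1=(36H)^n$, Lemma 3.3 and (4) give

$$q(\mu')-q(\mu)\le H_1\mu\,G(q(\mu))a\le2H_1\bigl(q(\mu/2)-q(\mu)\bigr).$$

As $\mu'\to0$, the points $q(\mu')$ increase to a root, which must be $q$. Thus

$$q-q(\mu/2)\le\Bigl(1-\frac1{2H_1}\Bigr)(q-q(\mu)).$$

We may therefore fix $\mu=2^{-j}$, with $j=O(H_1\log(H/\varepsilon))$, such that $q-q(\mu)\le\varepsilon a/2$.

Let $z_i$ be the Newton iterates from $0$ for $((1-\mu)a,B)$, and let $e_i$ be their errors. The spans of the intervals $[0,e_i]$ decrease. Once two consecutive spans coincide, so do all later ones, since $e_{i+2}\ge G(z_i)B(e_{i+1},e_{i+1})$. In particular $e_n$ and $e_{n+1}$ give the same span.

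The system $(a',B')$ normalized at $z_n$ satisfies $a'\le e_n\le H_1a'$ and $B'(e_n,e_n)=e_{n+1}$. If $a'=0$, then $z_n=q(\mu)$ and we stop. Otherwise $a'$ and $B'(a',a')$ are interior in the subspace generated by $a'$. The corresponding vector $v$ is at most $G(q(\mu))q\le H^2a/\mu$.

Proposition 3.2, with $\Lambda=\lceil\log(2H_1H^2/(\mu\varepsilon))\rceil$, now approximates $q(\mu)$ from below within $\varepsilon a/2$. Here $\log\Lambda=O(n\log H+\log\log(1/\varepsilon))$. The final point comes from a Newton step with nonnegative correction for the equation $Fx=\mu Fx_0$, so that $Fx\ge0$. ∎

## 4. The iterative procedure

In Sections 4–6 the hypotheses of Proposition 3.2 are in force. Put

$$\ell_0=5\nu^\kappa,\qquad m=\ell_0(\Lambda+20\ell_0),\qquad \zeta=2^{n-m},$$

where $\kappa$ is a sufficiently large absolute integer. The letter $C$ denotes numbers bounded by $2^{\nu^{O(1)}}$, with exponents independent of $\kappa$. Only finitely many such numbers occur, so we may assume $Cm\le2^{\ell_0}$ and $3\le2^{\ell_0/100}$. Powers are computed by repeated squaring.

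The procedure is organized in steps, rounds and phases.

**Steps.** Let $z$ be a lower point of a nonsingular system, and let $(h,\Theta)$ be the system normalized at $z$. Put $g=4\Theta(h,h)$ and $\eta=2^{-\ell}$. The length $\ell\ge\ell_0$ is *admissible* at $z$ if

$$4\Theta(h,g)\ge g-\eta^2h,\qquad 4\Theta(g,g)\ge g-\eta^2h. \tag{8}$$

These are the only tests in which $K$ appears. For an admissible $\ell$, the *long step of length $\ell$* leads to $z'=z+y'$, where

$$y=(1-4\eta^2)h+(1-2\eta)^2g,\qquad y'=(1-\eta^2)h+\Theta(y,y).$$

The *short step* has length $\ell=\ell_0$. It adds to $z$ the result of $\ell_0$ Newton steps from $0$ for the system $((1-\eta^2)h,\Theta)$.

**4.1. Lemma.** *Both steps lead to a lower point $z'\ge z+h/2$. There are vectors $0\le y\le y'\le q$ with*

$$Fz'=4^{-\ell}Fz+B(y',y')-B(y,y)\ge4^{-\ell}Fz. \tag{9}$$

*Proof.* For the short step use (4), with $y=0$ and $y'$ the last correction. For the long step put $\alpha=1-4\eta^2$. If $0\le\beta\le1$, then (8) gives

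$$\Theta(\alpha h+\beta g,\alpha h+\beta g)\ge\tfrac14(\alpha+\beta)^2g-\eta^2h. \tag{10}$$

The numbers $\beta_0=0$, $\beta_{i+1}=(\alpha+\beta_i)^2/4$ increase to $(1-2\eta)^2$. Since $q-z=h+\Theta(q-z,q-z)$, induction gives $q-z\ge\alpha h+\beta_ig$. Hence $y\le q-z$, and then $y'\le q-z$. By (10) we have $y\le y'$, and (9) follows from (3). ∎

**Rounds.** A round transforms a state $(x,p,k,\sigma,c)$. Here $x$ is the current point, $p$ is an older point, $k$ bounds the approximate rank of the filter, $\sigma$ fixes its cut-off, and $c$ limits the length of the round. Put $d=G(x)Fx$ and

$$W=G(p)M(x),\qquad \tau=\frac{\sigma}{2\cdot4^n},\qquad R=(I+W/\tau)^{-1},\qquad E=R^{mn}.$$

The *filtered system* is $(\hat a,\hat B)=(Ed,\,EG(x)B)$. Objects belonging to it carry a hat.

Starting from $z_0=0$, we make steps $z_1,z_2,\dots$ in the filtered system, of lengths $\ell_1,\ell_2,\dots$. Each is the long step with the largest admissible length among $\ell_0,2\ell_0,4\ell_0,\dots$ not exceeding $c/8$. If there is no such length, it is the short step. We stop at the first $j$ for which one of the following holds, giving priority to (a).

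(a) For some $1\le i\le j$, the sum $\ell=\ell_i+\dots+\ell_j$ is at least $200\,\ell_i$. Then $(p,k,\sigma,c)$ is replaced by

$$(x+z_{i-1},\ k-1,\ 2^{-4\ell/5-\ell_0},\ \ell/10).$$

(b) $\ell_1+\dots+\ell_j\ge c/8$. Then $(p,k,\sigma,c)$ is replaced by

$$(p,\ k,\ 2^{-\ell_0}\sigma,\ 17c/16).$$

The *length of the round* is $\ell_1+\dots+\ell_j$, which is less than $c/4$. In both cases put

$$z^+=z_j+\tfrac12G(x)F(x+z_j).$$

The new current point $x'$ is obtained by one Newton step for $F$ from $x+z^+$.

**Phases.** A phase starting at $x$ begins with the state $(x,x,n,2^{20\ell_0},20\ell_0)$. It performs rounds until their total length $D$ is at least $\Lambda$. By induction,

$$20\ell_0\le c\le20\ell_0+D. \tag{11}$$

The complete procedure starts at $0$ and alternates one Newton step with one phase.

## 5. The cost of a phase

Put $H_1=(18H)^n$ and $H_2=(18H_1)^n$. We shall prove that at the beginning of each round $x\ge a$ is a lower point, $Fx$ is interior, $0\le p\le x$, $k\ge0$, and

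$$B(e,e)\le H_2^2\,Fx,\qquad \sigma_{k+1}(W)\ge\sigma. \tag{12}$$

At the beginning of a phase this follows from (4) and Lemma 3.3, since a Newton step has just been made and $k=n$. Assume it for a given round.

By (5), $R\ge0$. Also

$$I-E=\tau^{-1}(R+R^2+\dots+R^{mn})W. \tag{13}$$

Hence $0\le Ey\le y$ for $y\in G(x)K$, and in particular for $y=e$. Since $We\ge0$, the operator $I-W$ is a contraction for $\|\cdot\|_e$ as well as for $\|\cdot\|_v$. Lemma 2.1 gives an operator $E_0$ with

$$\operatorname{rank}E_0\le k,\qquad \|E-E_0\|_e\le\zeta,\qquad\|E-E_0\|_v\le\zeta. \tag{14}$$

We have $\hat Fe=Ee-e\le0$ and $\hat J(z)\le G(x)J(z)$ for $z\ge0$. So the filtered system is nonsingular, and $v$ serves for it. By (12),

$$\hat B(e,e)\le C\hat a,\qquad \hat q\le Ee\le C\hat a. \tag{15}$$

The first lemma shows that the part of the equation removed by the filter remains well conditioned.

**5.1. Lemma.** *Let $z$ be a lower point of the filtered system. Then $z$ is a lower point of the system normalized at $x$, and*

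$$G(x)M(x+z)=\hat M(z)(I-Q),\qquad \|Q\|_v\le1,\quad\|(I-Q)^{-1}\|_v\le C. \tag{16}$$

*Moreover $\sigma_{k+1}(G(p)M(x+z))\ge\sigma/(Cm)$.*

*Proof.* The first assertion follows from

$$G(x)F(x+z)=\hat Fz+(I-E)\bigl(d+G(x)B(z,z)\bigr)\ge\hat Fz+(I-E)d. \tag{17}$$

Put $S=G(x)J(z)$ and $Q=(I-ES)^{-1}(I-E)S\ge0$. Then $I-S=(I-ES)(I-Q)$, which is the factorization in (16). The vector $(I-Q)v$ is interior, so $\|Q\|_v<1$.

By (12) and (17),

$$(I-E)Se\le C(I-E)d\le C\,G(x)F(x+z).$$

Also $(I-S)^{-1}G(x)F(x+z)\le e$, by (4). Hence

$$(I-Q)^{-1}e=e+(I-S)^{-1}(I-E)Se\le Ce .$$

Thus $\lambda_1(I-Q)\ge1/C$, and Lemma 2.1(i) completes the proof of (16).

Since $0\le(I-E)S\le Q$, the inverse of $I-(I-E)S$ also has $v$-norm at most $C$. Every subspace of dimension $k+1$ contains a $y$ with $\|y\|_v=1$ and $E_0y=0$. For this $y$, (13) and (14) give

$$C^{-1}-\zeta\le\|(I-(I-E)S)y-Ey\|_v=\|(I-E)(I-S)y\|_v\le mn\,\tau^{-1}\|W(I-S)y\|_v .$$

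As $W(I-S)=G(p)M(x+z)$, the last assertion follows. ∎

The next lemma is the main point of the proof. It says that if all $k$ directions passed by the filter approach singularity at nearly full speed, then a longer step was admissible.

**5.2. Lemma.** *In case (a) we have $\sigma_k\bigl(\hat G(z_{i-1})\hat M(z_j)\bigr)>2^{-4\ell/5}$. In particular $k\ge1$.*

*Proof.* Suppose the contrary. We shall show that $2\ell_i$ is admissible at $z_{i-1}$. Since $2\ell_i\le c/8$, this contradicts the choice of $\ell_i$.

The letter $\Omega$ denotes numbers bounded by $2^{c\,\nu^{O(1)}}$, with exponents independent of $\kappa$. By (11), $m\ge\ell_0c$. So we may assume that $\zeta^{1/(6n)}$ is smaller than the reciprocal of each of them. Let $V$ be the range of $E_0$. We call a vector *close to $V$* if, in the norm $\|\cdot\|_e$, it has size at most $\Omega$ and distance at most $\Omega\zeta$ from $V$.

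1°. Let $(h,\Theta)$ be the filtered system normalized at $z_{i-1}$, and let $r$ be its least root. By (9), $\hat Fz_{i-1}\ge2^{-c/2}\hat a$. Together with (15) and Lemma 3.3 this gives

$$h\le r\le Ch,\qquad r\le e,\qquad\Theta(e,e)\le\Omega h. \tag{18}$$

By (9) and induction, $\hat Fz_{i-1}=Ef$ for some $f$ with $\|f\|_e\le2$. Moreover

$$h=\hat Fz_{i-1}+\hat J(z_{i-1})h,\qquad\Theta=\hat B+\hat J(z_{i-1})\Theta .$$

Hence $h$ is close to $V$, and $\Theta=E\Theta^*$ for a bilinear map $\Theta^*$ of $e$-norm at most $\Omega$.

Put $\mu=4^{-\ell}$ and $b=(1-\mu)h$. Let $y$ be the least root of $(b,\Theta)$, and put $S=2\Theta(y,\cdot)$ and $A=I-S$. By (4) and (18),

$$A^{-1}h\le r/\mu,\qquad A^{-1}e=e+A^{-1}Se\le\Omega e. \tag{19}$$

The vectors $y$, $Ay$ and $A^{-1}h=h+SA^{-1}h$ are close to $V$.

By (9) and (6), $z_j-z_{i-1}\le y$. Hence (5) and our supposition give $\sigma_k(A)\le2\cdot2^{-4\ell/5}$. By Lemma 2.1(iii), $A$ has $k$ eigenvalues of modulus at most

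$$\lambda=2\cdot8^n\,2^{-4\ell/5}<\tfrac12 .$$

2°. Put $u=A^{-1}(h+\zeta^{1/2}e)$. Then $\|S\|_u\le1$ and $\|\cdot\|_u\le\zeta^{-1/2}\|\cdot\|_e$. We claim that every $f$ close to $V$ satisfies

$$\|Af\|_u\le C\lambda\|f\|_u+\Omega\zeta^{1/2}. \tag{20}$$

The operator $S_0=2E_0\Theta^*(y,\cdot)$ has its range in $V$, and $\|S-S_0\|_e\le\Omega\zeta$. By the two facts quoted in Section 2, $I-S_0$ has $k$ eigenvalues $\xi_1,\dots,\xi_k$ of modulus at most $2\lambda<1$. They correspond to nonzero eigenvalues of $S_0$. So $\dim V=k$, and $\chi(\xi)=\prod(\xi-\xi_l)$ is the characteristic polynomial of $I-S_0$ on $V$. It follows that $\|\chi(A)f\|_e\le\Omega\zeta$.

The operator $R_1=(I+A/\lambda)^{-1}$ is a contraction for $\|\cdot\|_u$, and

$$\lambda^{-k}R_1^k\chi(A)=\prod_l\bigl(I-(1+\xi_l/\lambda)R_1\bigr)=I-R_1\pi(R_1),$$

where the moduli of the coefficients of the polynomial $\pi$ add up to at most $4^n$. Apply this identity to $f$ and multiply by $I+A/\lambda$. We obtain

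$$\|(I+A/\lambda)f\|_u\le4^n\|f\|_u+\Omega\zeta^{1/2},$$

which proves (20).

3°. Taking $f=A^{-1}h$ in (20) gives $\|h\|_u\le C\lambda$. Since $0\le y\le Ch$, also $\|y\|_u\le C\lambda$. Two more applications give $\|A^2y\|_u\le C\lambda^3$.

Put $\bar r=r+\zeta^{1/3}e$. By (19) and (18), $u\le\bar r/\mu$ and $\Theta(\bar r,\bar r)\le Ch$. Put $\gamma=2^{-\ell/5}$, so that $\lambda^3/\mu\le C\gamma^2$. Then

$$\pm S^lA^2y\le C\gamma^2\,\bar r,\qquad l=0,1,2,\dots \tag{21}$$

Let $w=-Ay=y-2b$. The sequence $S^ly$ is nonnegative, its first difference at $l=0$ is $w$, and (21) bounds its second differences. Therefore

$$0\le S^ly\le\bar r+lw+C\gamma^2l^2\,\bar r .$$

Taking $l=\lceil1/\gamma\rceil$ we obtain $w\ge-C\gamma\bar r$. We also have $w\le\bar r$. Expanding $\Theta(w+C\gamma\bar r,w+C\gamma\bar r)\ge0$ thus gives $\Theta(w,w)\ge-C\gamma h$. Consequently

$$g\ge4\Theta(b,b)=\Theta(y-w,y-w)=b-A^2y+\Theta(w,w)\ge h-C\gamma\bar r .$$

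Apply $4\Theta(h,\cdot)$ and $4\Theta(g,\cdot)$ to this inequality, and use $g\le4r$. We find

$$4\Theta(h,g)\ge g-C\gamma h,\qquad4\Theta(g,g)\ge4\Theta(h,g)-C\gamma h .$$

Since $C\gamma\le C2^{-40\ell_i}\le4^{-2\ell_i}$, the length $2\ell_i$ satisfies (8). ∎

**5.3. Proposition.** *The assertions made at the beginning of this section hold for every round. A phase costs $\nu^{O(1)}$ operations and tests.*

*Proof.* Work in the system normalized at $x$, where $e\le H_1d$. By (9) and (17),

$$G(x)F(x+z_j)\ge4^{-(\ell_1+\dots+\ell_j)}d, \tag{22}$$

so this vector is interior. The point $z^+$ is the midpoint of $z_j$ and $d+G(x)B(z_j,z_j)\in[d,e]$. By (3) it is a lower point with interior residual, and $z^+\ge d/2$.

By Lemma 3.3, the system $(h,\Theta)$ normalized at $z^+$ has least root $r\le H_2h$. Since $Fx'=B(h,h)$ and $h$ is interior, the assertions concerning $x'$ follow.

Next we estimate the two factors of $G(x+z_j)M(x')$. Since $z^+-z_j\le(e-z_j)/2$, (5) shows that $G(x+z_j)M(x+z^+)$ is within $1/2$ of $I$. The second factor is $I-S$ with $S=2\Theta(h,\cdot)$. By (4),

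$$(I-S)^{-1}h=h+2(I-S)^{-1}\Theta(h,h)\le h+2r\le Ch .$$

Lemma 2.1(i) now gives

$$\|G(x')M(x+z_j)\|_v\le C. \tag{23}$$

In case (b), the second inequality (12) for the new state follows from Lemma 5.1 and (23). In case (a), (16) gives

$$G(x+z_{i-1})M(x+z_j)=(I-Q_{i-1})^{-1}\,\hat G(z_{i-1})\hat M(z_j)\,(I-Q_j),$$

and the inequality follows from Lemma 5.2 and (23).

Case (a) thus occurs at most $n$ times in a phase. Between its occurrences $c$ grows geometrically, so by (11) there are $O(n\log\Lambda)$ rounds. As long as (a) has not occurred in a round, the sums $\ell_i+\dots+\ell_j$ decrease by a factor of at least $200/199$ when $i$ increases by one. A round therefore has $O(\log c)$ steps, each of which costs $\nu^{O(1)}$. ∎

## 6. The rate of convergence

We first show that a phase makes great progress when the normalized system resembles the scalar equation with a double root.

**6.1. Lemma.** *There is an integer $N=\nu^{O(1)}$, $N\ge4n$, with the following property. Suppose that a phase starts at $x$, that $N^2\le\ell\le2\Lambda$, and that*

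$$\|e\|_v\le t,\qquad\|G(x)M(q)e\|_v\le2^{-\ell}t .$$

*Then the error at the end of the phase has $v$-norm at most $2^{-\ell/N}t$.*

*Proof.* Normalizing at $x$ does not change the phase. After rescaling $v$ we may therefore assume

$$x=0,\qquad\|q\|_v\le1,\qquad\|2B(q,q)-q\|_v=\|2a-q\|_v\le2^{-\ell}. \tag{24}$$

We repeat the computations of the phase on the scalar equation $\xi=\frac12+\frac12\xi^2$. In doing so we make no tests, but copy all lengths, parameters and decisions from the actual phase. Bars denote the resulting scalars.

1°. Consider a step in the normalized scalar system $h=(1-\gamma^2)/2$, $\Theta(y,y)=y^2/2$, where $0\le\gamma\le\eta$. We claim that it multiplies the derivative by a factor in $[\eta,3\eta]$. Put $\beta=1-(1-\eta^2)(1-\gamma^2)\in[\eta^2,2\eta^2]$.

For a long step, $(1-2\eta)(1-\eta^2)^2\le y\le1-2\eta$, and the factor is $1-y'=(1-y^2+\beta)/2$. For a short step the factor results from $\ell_0$ steps of Heron's method for $\sqrt\beta$, started at $1$, so it lies in $[\sqrt\beta,\sqrt\beta+\eta]$. The claim follows in both cases.

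We now show by induction that $\bar W\le2^{-c}\sigma$ at the beginning of each round. This holds initially. If it holds for a round, then

$$\gamma^2:=1-\bar E^2\le2mn\bar W/\tau\le2^{-c/2}.$$

In units of $1-\bar x$, the filtered equation is $z=\bar E(1+z^2)/2$. With $y=\bar Ez$ it becomes $y=(1-\gamma^2)/2+y^2/2$.

Put $u_i=1-\bar E\bar z_i$. Normalization at $\bar z_i$ replaces $\gamma$ by $\gamma/u_i$. Since the round has length less than $c/4$, the claim applies successively to all its steps, and

$$2^{-\ell_i}\le u_i/u_{i-1}\le3\cdot2^{-\ell_i}\le2^{-0.99\ell_i}.$$

As $1-\bar E\le\gamma^2\le\gamma u_i$, we have $u_i/2\le1-\bar z_i\le u_i$. The passage from $\bar z_j$ to the new current point multiplies the scalar error by a factor in $[3/8,1/2]$.

In case (b), $\bar W$ is therefore multiplied by at most $2^{-0.99c/8}$. In case (a), its new value is at most $2\cdot2^{-0.99(\ell_i+\dots+\ell_j)}$. In both cases the new state satisfies $\bar W\le2^{-c}\sigma$. After rounds of total length $D$ we consequently have

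$$2^{-2D}\le1-\bar x\le2^{-0.99D}. \tag{25}$$

2°. Define the *discrepancy* of a vector $y$ as $\|y-\bar yq\|_v$, and that of an operator $U$ as $\|Uq-\bar Uq\|_v$. By (24), the discrepancy of $a$ is at most $2^{-\ell}$.

The rounds in question consist of $\nu^{O(1)}$ operations on vectors and operators. These are linear combinations, products, inversions, and the formation of $J(y)$ for $0\le y\le4q$, where $\|J(y)\|_v\le4$. The discrepancies propagate according to

$$J(y)q-\bar yq=J(q)(y-\bar yq)+\bar y\,(2B(q,q)-q),$$
$$Uy-\bar U\bar yq=U(y-\bar yq)+\bar y\,(Uq-\bar Uq),$$
$$U^{-1}q-\bar U^{-1}q=-\bar U^{-1}U^{-1}(Uq-\bar Uq).$$

All operator norms and scalars which occur are at most $2^{\nu^{O(1)}D}$. For the scalars this follows from 1° and from $\sigma\ge2^{-2D}$. For the operators, (22) and Lemma 2.1(i) give $\|G(x+z_j)M(x)\|_v\le(C4^D)^n$ in each round. This nonnegative operator dominates the inverses used in the steps of that round. Together with (23), it also bounds $G$ at all points visited. Finally $\|R\|_v\le1$.

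Hence the discrepancy of the current point is at most $2^{N_1D-\ell}$, for an integer $N_1=\nu^{O(1)}$. By (25),

$$\|q-x\|_v\le2^{-0.99D}+2^{N_1D-\ell}.$$

Put $N=\max(5\ell_0,20N_1)$, and consider the first round after which $D\ge2\ell/N$. It exists because $2\ell/N\le\Lambda$. By (11), $D\le4\ell/N$ after this round. The error is then at most $2^{-\ell/N}$, and later rounds can only decrease it. ∎

It remains to show that the hypothesis of Lemma 6.1 fails on only a few scales. Let $e_i$ be the error after $i$ phases and put $t_i=\|e_i\|_v$. Let $x_i^+$ be the point given by the next Newton step, and let $e_i^+$ be its error. Then $t_{i+1}\le t_i/2$. We call the index $i$ *$\ell$-good* if

$$\|G(x_i^+)M(q)e_i^+\|_v\le2^{-\ell}t_i .$$

**6.2. Lemma.** *Let $\ell\ge4n$ be an integer. The numbers $\log t_i$ for which $i$ is not $\ell$-good can be covered by $O(n^2)$ intervals of length $8\ell$.*

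*Proof.* Let $U_i$ be the unit ball of the norm

$$|y|_i=\|G(x_i^+)M(q)y\|_v+2^{-3\ell}\|y\|_v .$$

By (5), $2^{-3\ell}\|y\|_v\le|y|_i\le3\|y\|_v$, and $|y|_j\le2|y|_i$ for $j\le i$.

Divide the indices into consecutive blocks. A block beginning at $j$ continues as long as $|\cdot|_i\le2^\ell|\cdot|_j$. If the next block begins at $i$, there is a $y\in U_j$ with $|y|_i>2^\ell$. The sets $U_i+2^{1-\ell}ly$, for $0\le l\le2^{\ell-1}$, are disjoint and lie in $3U_j$. Hence

$$\operatorname{vol}U_i\le3^n2^{1-\ell}\operatorname{vol}U_j\le2^{-\ell/3}\operatorname{vol}U_j .$$

All these volumes lie within a factor $(3\cdot2^{3\ell})^n$ of each other, so there are $O(n)$ blocks.

Fix a block beginning at $j$. Put $u=e_j^+$, which is interior, and $\Theta=G(x_j^+)B$. By (5), $\|\Theta(u,v)\|_v\le1/2$, so that

$$\|\Theta(y,y')\|_v\le\tfrac12\|y\|_u\|y'\|_v. \tag{26}$$

Choose coordinates in which the Euclidean norms associated by John's theorem with $\|\cdot\|_v$ and $\|\cdot\|_u$ are $(\sum y_l^2)^{1/2}$ and $(\sum y_l^2/\gamma_l^2)^{1/2}$. Let $i>j$ belong to the block, and suppose that $|\log t_i-\log\gamma_l|>4\ell$ for every $l$. It suffices to show that $i$ is $\ell$-good.

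Write $e_i=e'+e''$, where $e'$ consists of the coordinates with $\gamma_l>t_i$. Since $\|e_i\|_u\le1$ and $\|e_i\|_v=t_i$, we have

$$\|e'\|_u\le\sqrt n\,2^{-4\ell},\qquad\|e''\|_v\le\sqrt n\,2^{-4\ell}t_i .$$

By (26), $\|\Theta(e_i,e_i)\|_v\le\sqrt n\,2^{-4\ell}t_i$. By (4), $M(q)e_i^+=B(e_i,e_i-2e_i^+)$, which lies between $-B(e_i,e_i)$ and $B(e_i,e_i)$. Thus

$$|e_i^+|_j\le(\sqrt n\,2^{-4\ell}+2^{-3\ell})t_i\le2^{-2\ell}t_i ,$$

and so $|e_i^+|_i\le2^{-\ell}t_i$. ∎

*Proof of Proposition 3.2.* We have $t_0\le H$, and we must reach $t_i\le2^{-\Lambda}H$. If $\Lambda<N^2$, the Newton steps alone suffice. Otherwise consider the lengths $N^2,2N^2,4N^2,\dots$ not exceeding $2\Lambda$. Classify each index by the largest of these lengths for which it is good.

If $i$ is good for none of them, it is not $N^2$-good. Since $\log t_i$ falls by at least $1$ at each index, Lemma 6.2 allows $O(n^2N^2)$ such indices.

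If the largest length is $\ell\le\Lambda$, then $i$ is not $2\ell$-good, while $\log t_i$ falls by at least $\ell/N$ by Lemma 6.1. For each such $\ell$, Lemma 6.2 allows $O(n^2N)$ indices.

Finally, after $N$ indices with largest length $\ell>\Lambda$, the required accuracy has been reached.

Thus $O(n^2N^2+n^2N\log\Lambda)$ phases suffice. Proposition 5.3 bounds the cost of each. ∎

## 7. Matrix equations

PosSLP is the problem of deciding whether an integer, given by a straight-line program with the constant $1$ and the operations $+,-,\times$, is positive. A computation with polynomially many rational operations and comparisons can be simulated in polynomial time with an oracle for PosSLP [1]. For the question below, general methods give membership in the existential theory of the reals, and hence in the counting hierarchy [10]. Theorem 3.1 determines its complexity.

**7.1. Corollary.** *Let $Q,Y,A_j,C_j$ be rational matrices, with $Q$ symmetric positive definite and $Y$ symmetric. Consider the question whether*

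$$Z=Q+\sum_jA_j^TZA_j+\sum_jC_j^T(Z\otimes Z)C_j \tag{27}$$

*has a symmetric solution with $0\le Z\le Y$ in the semidefinite order. This question is equivalent to PosSLP under polynomial-time Turing reductions.*

*Proof.* Let $FZ$ be the right side of (27) minus $Z$, and let $L$ be the length of the input. We use the following consequence of the main theorem of [7]. Suppose that a compact set is defined by polynomial equations, and that a polynomial has a nonzero minimum on it. If all these polynomials have bounded degree, rational coefficients and total length $L^{O(1)}$, then the minimum has modulus at least $2^{-2^{L^{O(1)}}}$.

Writing $Z=U^TU$ and $Y-Z=V^TV$, we see that the minimum of the Frobenius norm of $FZ$ on $[0,Y]$ is either $0$ or greater than a number $\delta$ of this form.

Suppose that a solution exists. Since $Q$ is interior, the linear part of (27) has spectral radius less than $1$. Theorem 3.1 then applies with $x_0=0$ and $Q\le a\le Y$, and with an integer $H$ of polynomial length such that $Y\le HQ$. Membership in the cone is tested by symmetric elimination. The computed matrix satisfies $0\le Z\le Y$ and $0\le FZ\le x^*-Z\le\varepsilon Y$.

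We therefore run the procedure with $\varepsilon\|Y\|\le\delta$, and reject if it breaks down or exceeds its time bound. We accept exactly when $0\le Z\le Y$ and $\|FZ\|\le\delta$. This takes $L^{O(1)}$ operations.

For the converse we adapt the reduction of [5] so as to obtain positive constant terms. Represent the value of each gate as a quotient $\alpha/\beta$, as follows:

- the constant $1$ by $(\frac12,\frac12)$;
- a product by $(\alpha\alpha'/4,\ \beta\beta'/4)$;
- a sum or difference by $((\alpha\beta'\pm\alpha'\beta)/4,\ \beta\beta'/4)$.

For each of these numbers $t$ introduce two unknowns $t^\pm=(1\pm t)/2\in[0,1]$. We have $(1\pm st)/2=s^+t^\pm+s^-t^\mp$. So every unknown equals a constant not less than $1/4$, plus one quarter of a sum of products of earlier unknowns.

Placing the unknowns on the diagonal of $Z$ gives an equation (27) with a unique solution. The output of the program is nonpositive exactly when its unknown $\alpha^+$ is at most $1/2$, and this is a condition of the form $Z\le Y$. ∎

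We do not know whether, for general cones, $\log H$ can be replaced by $\log\log H$ in Theorem 3.1.

## REFERENCES

1. ALLENDER, E., BÜRGISSER, P., KJELDGAARD-PEDERSEN, J. and MILTERSEN, P.B.: On the complexity of numerical analysis, SIAM J. Comput., 38(2009), 1987–2006.
2. BHATIA, R.: Matrix Analysis, Springer, New York, 1997.
3. ESPARZA, J., KIEFER, S. and LUTTENBERGER, M.: Computing the least fixed point of positive polynomial systems, SIAM J. Comput., 39(2010), 2282–2335.
4. ETESSAMI, K., STEWART, A. and YANNAKAKIS, M.: Polynomial time algorithms for multi-type branching processes and stochastic context-free grammars, arXiv:1201.2374.
5. ETESSAMI, K. and YANNAKAKIS, M.: Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations, J. ACM, 56(2009), no. 1.
6. GUO, C.-H. and LANCASTER, P.: Analysis and modification of Newton's method for algebraic Riccati equations, Math. Comp., 67(1998), 1089–1105.
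7. JERONIMO, G., PERRUCCI, D. and TSIGARIDAS, E.: On the minimum of a polynomial function on a basic closed semialgebraic set and applications, SIAM J. Optim., 23(2013), 241–255.
8. JOHN, F.: Extremum problems with inequalities as subsidiary conditions, in Studies and Essays Presented to R. Courant, Interscience, New York, 1948, 187–204.
9. KARAPETYANTS, M., KOLMOGOROV, V. and ZAPATA, J.: A superlinear arclength endgame for corank-one singular polynomial systems, arXiv:2607.06329.
10. MEIBURG, A.: $\exists\mathbb R\subseteq\mathsf{CH}$, arXiv:2610.10514.
11. MEINI, B. and POLONI, F.: A Perron iteration for the solution of a quadratic vector equation arising in Markovian binary trees, arXiv:1006.0577.
12. ORTEGA, J.M. and RHEINBOLDT, W.C.: Monotone iterations for nonlinear equations with application to Gauss–Seidel methods, SIAM J. Numer. Anal., 4(1967), 171–190.
13. POLONI, F.: Quadratic vector equations, arXiv:1004.1500.
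14. POTRA, F.-A.: On the convergence of a class of Newton-like methods, Preprint, INCREST, Bucharest, March 1982.
15. STEWART, A., ETESSAMI, K. and YANNAKAKIS, M.: Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata, arXiv:1302.3741.
16. VANDERGRAFT, J.S.: Newton's method for convex operators in partially ordered spaces, SIAM J. Numer. Anal., 4(1967), 406–432.
17. VAVASIS, S.A. and YE, Y.: A primal-dual interior point method whose running time depends only on the constraint matrix, Math. Programming, 74(1996), 79–120.
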